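# Tight Limits on Fair and Fast Convergence to the Global Optimum in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order federated learning (FL) tries to reach the minimizer of the average loss in few rounds, while fair FL asks that no round increase any client's loss. DQN-Fed (Hamidi & Ye, 2025) was proposed to do both, at up to a quadratic rate. We determine the best rate for methods that learn about the losses only through their values and derivatives at the broadcast models.

We consider $2\le K\le d$ losses on $\mathbb R^d$ that are $\lambda$-strongly convex and $\kappa\lambda$-smooth, with $\kappa\ge3$. Their gradients at the optimum have norm at most $G$, and training starts at distance at least $4G/\lambda$ from it. For $M$-Lipschitz Hessians, put $\chi=GM/\lambda^2$. If $\kappa\chi$ is below a constant, then $\Theta(\log(1/\epsilon)/\log(1/\chi))$ rounds are necessary and sufficient as $\epsilon\to0$, so quadratic convergence is impossible. Among deterministic second-order methods, the best linear factor is $(1+o(1))\sqrt\chi$ as $\kappa\chi\to0$. If $\kappa\chi$ exceeds another constant and $K\ge3$, no fair method converges to the optimum on all instances.

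For Hölder smoothness of order $s>3$, under the analogous smallness condition, the optimal order of convergence is $(s-1)/2$. This is half the order that Taylor steps attain without fairness. For $2<s<3$ there is an error floor.

## 1 Introduction

In FL, a server repeatedly broadcasts a model and updates it from the clients' replies. Since rounds are expensive, Newton-type methods are attractive: near the optimum they need only $\mathcal O(\log\log\frac1\epsilon)$ rounds to reach accuracy $\epsilon$. However, a step that helps the average client can hurt an individual one.

Hamidi & Ye (2025) designed DQN-Fed to combine two properties:

(i) every client's loss decreases in every round (their Theorems 4.1 and 4.2);

(ii) with one local epoch, the models converge to the minimizer of the global loss at a linear-quadratic rate (their Theorem 4.6).

This paper asks how far *any* method can combine the two. They clearly conflict if some client prefers the initial model to the global optimum. We exclude that case, so a server that knew the optimum could jump there in one fair step.

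An obstacle remains, because a fair method can never take back a gain. Once a client's loss falls below its value at the optimum, the optimum is out of reach. The server must therefore keep each loss above a level that it does not yet know. We show that this effectively replaces the error of a Newton step by its square root.

Our contributions concern smooth, strongly convex losses and methods that query only the broadcast models, as defined in Section 3.

- We prove a lower bound on the number of rounds. It holds for two clients in the plane, and it allows randomization, unlimited communication, exact derivatives of all orders, and loss increases as large as the target accuracy.
- We give a fair method, offset Newton FL (ON-Fed), that matches this bound when $\kappa\chi$ is small. For three or more clients, a bound on $\kappa\chi$ is necessary.
- With Lipschitz Hessians, a deterministic method that is fair and convergent on the whole class is at best linear on *every* interior instance whose clients have no common minimizer. For deterministic second-order methods, the optimal factor is $(1+o(1))\sqrt\chi$ as $\kappa\chi\to0$.

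For fixed $\kappa\ge3$ and small $\chi$, the rates are as follows. The case $s=3$ is that of Lipschitz Hessians, and $\chi$ is defined for general $s$ in (1).

| Smoothness | Attainable without fairness | Optimal with fairness |
|---|---|---|
| $2<s<3$ | order $s-1$ | error floor $\Theta(\chi^{2/(3-s)}G/\lambda)$ |
| $s=3$ | quadratic | linear |
| $s>3$ | order $s-1$ | order $(s-1)/2$ |

## 2 Related Works

• **Fairness through common descent.** The multiple gradient descent algorithm (MGDA) decreases all losses at once (Mukai, 1980; Fliege & Svaiter, 2000; Désidéri, 2012). Hu et al. (2022) brought it to FL, and Hu et al. (2026) analyze many related rules. The closest upper bound is the multiobjective Newton method of Fliege et al. (2009). It decreases every loss and, for strongly convex losses with Lipschitz Hessians, converges locally quadratically to *some* Pareto point. We show that this rate is lost when the limit must be the global optimum.

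• **Second-order methods and lower bounds.** Newton-type FL (Safaryan et al., 2022) and third-order FL (Zhang, 2026) target the global optimum without protecting individual losses. The second-order oracle complexity of strongly convex minimization grows only doubly logarithmically in $1/\epsilon$ (Arjevani et al., 2019). Sampaio (2025) proves first-order multiobjective lower bounds by embedding hard scalar problems, so those bounds do not measure a cost of fairness. Our instances are easy without fairness. We use the classical device of hiding perturbations from an oracle (Nemirovski & Yudin, 1983).

• **Irreversible progress.** The closest model is that of Han et al. (2023), in which a client leaves as soon as a broadcast model is good enough for it. Their algorithm holds such clients back by moving orthogonally to their gradients, and ON-Fed uses a related orthogonal move. They assume a common minimizer and a known loss threshold, whereas our difficulty is that the thresholds are unknown. In economics, Champsaur (1976) showed that a monotone planning procedure can reach any individually rational Pareto optimum if its sharing weights are chosen suitably. We ask whether such steering can be done from local information.

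## 3 Notation and Preliminaries

### 3.1 Notation

Throughout, $2\le K\le d$. We write $\|\cdot\|$ for the Euclidean norm and the induced norm on multilinear forms. A model is split as $\theta=(\theta_1,\theta_\perp)\in\mathbb R\times\mathbb R^{d-1}$, and $\mathbf w=(1,0,\dots,0)$.

The global loss $F=\frac1K\sum_k f_k$ has minimizer $\theta^\star$. The model in round $t$ is $\theta^t$, and its error is $e_t=\|\theta^t-\theta^\star\|$. The *slack* of client $k$ is
$$S_k(\theta)=f_k(\theta)-f_k(\theta^\star).$$

### 3.2 Preliminaries and Definitions

Let $s=p+\nu$, where $p\ge2$ is an integer and $0<\nu\le1$. Let $\lambda,L,M,G>0$.

**Definition 3.1 (Instances).** An instance consists of $C^p$ losses and a starting model $\theta^0$ such that, for all $k$:

- (A1) $\lambda I\preceq\nabla^2f_k\preceq LI$;
- (A2) $\|D^pf_k(x)-D^pf_k(y)\|\le M\|x-y\|^\nu$ for all $x,y$;
- (A3) $\|\nabla f_k(\theta^\star)\|\le G$;
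- (A4) $e_0\ge4G/\lambda$.

We measure distances in units of $G/\lambda$ and losses in units of $G^2/\lambda$. **From now on $\lambda=G=1$**, and $L$ and $M$ become
$$\kappa=L/\lambda,\qquad \chi=MG^{s-2}/\lambda^{s-1}.\tag{1}$$
For $e=\|\theta-\theta^\star\|$, assumptions (A1) and (A3) give
$$-e+\tfrac12e^2\le S_k(\theta)\le e+\tfrac\kappa2e^2.\tag{2}$$
In particular, $S_k(\theta)\ge e^2/4$ when $e\ge4$. So under (A4), every client strictly prefers $\theta^\star$ to $\theta^0$.

**Definition 3.2 (Methods).** In round $t=0,1,\dots$, a *local method* receives the value and all existing derivatives of every $f_k$ at $\theta^t$. It chooses $\theta^{t+1}$ as a measurable function of the history and a random seed. It may know $s,\kappa,\chi$, the target accuracy and the horizon. It is *second-order* if it uses no derivatives beyond the Hessian.

**Definition 3.3 (Fairness and success).** A run is *fair* if $f_k(\theta^{t+1})\le f_k(\theta^t)$ for all $k$ and $t$. A finite run $\theta^0,\dots,\theta^T$ is *$\epsilon$-successful* if $e_T\le\epsilon$ and
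$$f_k(\theta^{t'})\le f_k(\theta^t)+\epsilon\qquad\text{for all }k\text{ and }t\le t'\le T.$$
A method is *$\epsilon$-successful within $T$ rounds* if $\theta^0,\dots,\theta^{T'}$ is $\epsilon$-successful for some $T'\le T$.

Every point at which the losses are evaluated counts as a model of the run. This covers DQN-Fed with one local epoch. It excludes uncounted trial points and further local epochs. With uncounted queries, a server could solve the problem on the side and publish only the answer.

## 4 Motivation and Methodology

### 4.1 Motivation

With its prescribed learning rate, DQN-Fed subtracts the vector $v$ in the span of the client gradients $g_k$ that satisfies $g_k\cdot v=g_k^\top(\nabla^2f_k)^{-1}g_k$ for all $k$. Take $f_{1,2}=\frac12\|\theta\|^2\pm\theta_1$ on $\mathbb R^2$. At $(0,y)$ the gradients are $(\pm1,y)$, so $v=(0,y+1/y)$ and the next model is $(0,-1/y)$. The update therefore cycles, even with exact Hessians, and does not have property (ii) in general.

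Similar pairs of clients constrain every method.

**Lemma 4.1.** Consider an instance with $f_1=\Phi+\theta_1$ and $f_2=\Phi-\theta_1$, where $\nabla^2\Phi\preceq\ell I$ and $\nabla\Phi(\theta^\star)=0$. Every model $\theta$ of an $\epsilon$-successful run satisfies
$$|\theta_1-\theta_1^\star|\le\tfrac\ell2\|\theta-\theta^\star\|^2+2\epsilon.\tag{3}$$
For a fair run converging to $\theta^\star$, (3) holds with $\epsilon=0$.

*Proof.* In the first case, (2) gives $S_k(\theta)\ge S_k(\theta^T)-\epsilon\ge-2\epsilon$. In the second, $S_k(\theta)\ge0$. In both cases, the claim follows from
$$\min\{S_1(\theta),S_2(\theta)\}=\Phi(\theta)-\Phi(\theta^\star)-|\theta_1-\theta^\star_1|.\qquad\square$$

Informally, a server that broadcasts a model with error $e_{t+1}$ must already know $\theta_1^\star$ to within about $e_{t+1}^2$. The derivatives at $\theta^t$ determine it only to within about $\chi e_t^{s-1}$. This suggests $e_{t+1}^2\approx\chi e_t^{s-1}$, which Section 4.4 makes rigorous.

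### 4.2 Methodology

ON-Fed first locates the optimum, and then steps to one side of it. Fix the current model $\theta$ and its error $e$.

#### 4.2.1 *Stage* 1, locating the optimum

Let $P_k$ be the Taylor polynomial of degree $p-1$ of $\nabla f_k$ at $\theta$, and let $P=\frac1K\sum_kP_k$. Taylor's theorem and (A2) give
$$\|\nabla f_k(y)-P_k(y)\|\le A\|y-\theta\|^{s-1},\qquad A=\frac{\chi}{(1+\nu)\cdots(p-1+\nu)}\le\chi.\tag{4}$$
Let $z$ minimize the continuous, coercive function
$$\psi(y)=\|P(y)\|+A\|y-\theta\|^{s-1},$$
and put $\delta=\psi(z)$. The vectors $P_k(z)-P(z)$ sum to zero, so their span has dimension at most $K-1<d$. Let $u$ be a unit vector orthogonal to all of them. Ties are broken lexicographically.

**Lemma 4.2.** We have $\|z-\theta^\star\|\le\delta\le2\chi e^{s-1}$, and $|\nabla f_k(z)\cdot u|\le\delta$ for all $k$. If $s=3$, then also $\delta\le\frac\chi2(e+\frac\chi2e^2)^2$.

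*Proof.* Strong convexity and (4) give $\|z-\theta^\star\|\le\|\nabla F(z)\|\le\delta$. Since $\|P(\theta^\star)\|\le Ae^{s-1}$, we have $\delta\le\psi(\theta^\star)\le2Ae^{s-1}$. Next,
$$\nabla f_k(z)\cdot u=(\nabla f_k(z)-P_k(z))\cdot u+P(z)\cdot u,$$
which is at most $\delta$ in absolute value.

For $s=3$ we have $A=\chi/2$, and the Newton point $z_N=\theta-\nabla^2F(\theta)^{-1}\nabla F(\theta)$ is the zero of the affine map $P$. Thus $\|z_N-\theta^\star\|\le\|P(\theta^\star)\|\le Ae^2$, and $\delta\le\psi(z_N)\le A(e+Ae^2)^2$. $\square$

For $s=3$, we also have $\psi(y)\ge\psi(z_N)+(1-\chi\|z_N-\theta\|)\|y-z_N\|$. So $z$ is simply the Newton point whenever $\chi\|z_N-\theta\|<1$.

#### 4.2.2 *Stage* 2, leaving slack for every client

The point $z$ may have negative slack for some client. Moving along $u$ raises every slack at second order and changes it little at first order. For $\beta\in(0,\frac14]$, set
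$$r=7\delta+\sqrt{\frac{2\delta}{1-2\beta}},\qquad \rho=r+\delta.\tag{5}$$

**Lemma 4.3.** If $\delta\le1/64$, then $y=z+ru$ satisfies, for all $k$,
$$\sqrt{2\delta}\le\|y-\theta^\star\|\le\rho\le3\sqrt\delta,\qquad \beta\rho^2\le S_k(y)\le\kappa\rho^2.$$
Moreover, $S_k(z)\le\kappa\rho^2$.

*Proof.* Put $\alpha=\frac12-\beta\in[\frac14,\frac12)$, so that $\rho=8\delta+\sqrt{\delta/\alpha}$. The distance bounds follow from $\|z-\theta^\star\|\le\delta$ and $8\delta\le\sqrt\delta$. By (2), Lemma 4.2 and strong convexity,
$$S_k(y)\ge-\delta-r\delta+\tfrac12r^2\ge\beta\rho^2+\rho(\alpha\rho-2\delta)-\delta.$$
Since $\rho\ge\sqrt{\delta/\alpha}$ and $\alpha\rho-2\delta\ge\sqrt{\alpha\delta}$, this is at least $\beta\rho^2$. By (2) and smoothness, both $S_k(z)$ and $S_k(y)$ are at most
$$\delta+\tfrac\kappa2\delta^2+r\delta+\tfrac\kappa2r^2\le\delta+\tfrac\kappa2\rho^2\le\kappa\rho^2,$$
where the last step uses $\rho^2\ge2\delta$. $\square$

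### 4.3 ON-Fed Algorithm

Far from the optimum, the server takes MGDA steps.

> **Algorithm 1: ON-Fed.**
> **Input:** $\theta^0$, a margin $\beta\in(0,\frac14]$, and an accuracy $\epsilon\ge0$.
>
> For $t=0,1,\dots$:
> 1. Collect the derivatives of order at most $p$ at $\theta^t$, and compute $z,\delta,u$.
> 2. If $\|z-\theta^t\|+\delta>10$, set $\theta^{t+1}=\theta^t-v/(2\kappa)$, where $v$ is the minimum-norm point of the convex hull of the client gradients.
> 3. Otherwise, if $\delta\le\epsilon$, output $\theta^{t+1}=z$ and stop.
> 4. Otherwise, set $\theta^{t+1}=z+ru$, with $r$ from (5).

### 4.4 Convergence results

We give two sets of results, whose proofs are in the appendices. The constants $c_1,c_2,C>0$ depend only on $s$.

**Set 1: limits on all methods.** These three theorems assume $\kappa\ge3$.

**Theorem 4.4 (Number of rounds).** Let $s\ge3$ and $\chi\le1$. Define
$$\epsilon_0=1,\qquad\epsilon_{t+1}=c_1\chi\,\epsilon_t^{(s-1)/2}.\tag{6}$$
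For every local method and every $T\ge1$, there is a $C^\infty$ instance with $e_0\le6$ on which the method is $\epsilon_T$-successful within $T$ rounds with probability less than $1/3$.

**Theorem 4.5 (Error floors).** Suppose that either

(a) $2<s<3$; or

(b) $s\ge3$, $K\ge3$ and $\kappa\chi\ge C$.

Then there is $\epsilon_*=\epsilon_*(s,\chi)>0$ with the following property. For every local method, there is a $C^\infty$ instance with $e_0\le6$ on which the probability of ever being $\epsilon_*$-successful is less than $1/3$. In case (a), one can take $\epsilon_*=c_2\min\{\chi,1\}^{2/(3-s)}$.

Call a deterministic local method *reliable* if it is fair and converges to $\theta^\star$ on every instance with the given $K,d,s,\kappa,\chi$. Call an instance *interior* if, for some $\gamma>0$, it satisfies (A1)–(A4) with $1+\gamma,\ \kappa-\gamma,\ \chi-\gamma,\ 1-\gamma,\ 4+\gamma$ in place of $1,\kappa,\chi,1,4$.

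**Theorem 4.6 (Asymptotic rate).** Let $s=3$.

(a) On every interior instance with $\nabla f_k(\theta^\star)\ne0$ for some $k$, a reliable method has $e_t>0$ for all $t$, and $\liminf_t e_{t+1}/e_t>0$.

(b) For each $\eta\in(0,1)$ there is $\chi_\eta>0$, depending only on $\eta$, such that the following holds for $\chi\le\chi_\eta$. There is a quadratic instance on which every reliable second-order method satisfies
$$\liminf_t e_t^{1/t}\ge(1-\eta)\sqrt\chi.$$

**Set 2: matching guarantees.**

**Theorem 4.7 (ON-Fed).** Assume $\kappa\chi\le10^{-s-2}$. If $s\ge3$, take $\beta=18\cdot10^{s-3}\kappa\chi$ and any $\epsilon\ge0$. If $s<3$, take $\beta=\frac14$ and any $\epsilon\ge(72\kappa\chi)^{2/(3-s)}$. Then the following hold on every instance.

(a) The run is fair. MGDA steps occur only in the first $t_0=\mathcal O(\kappa\log e_0)$ rounds. We have $e_{t_0}\le10$, and $t_0=0$ if $e_0\le8$.

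(b) Each later round that does not stop satisfies $e_{t+1}\le e_t/2$ and $e_{t+1}^2\le18\chi e_t^{s-1}$.

(c) If $\epsilon>0$, the method stops with error at most $\epsilon$. It does so no later than the first round $t\ge t_0$ with $2\chi e_t^{s-1}\le\epsilon$.

(d) If $s=3$ and $\epsilon=0$, then
$$\limsup_t\frac{e_{t+1}}{e_t}\le\sqrt{\frac{\chi}{1-36\kappa\chi}}.$$

Theorems 4.6(b) and 4.7(d) identify the optimal linear factor of reliable second-order methods as $(1+o(1))\sqrt\chi$ when $\kappa\chi\to0$.

Let $T_\epsilon$ be the least $T$ such that some local method is $\epsilon$-successful within $T$ rounds, with probability at least $1/3$, on every instance with $e_0\le8$.

**Corollary 4.8 (Round complexity).** Let $\kappa\ge3$, $\kappa\chi\le10^{-s-2}$ and $0<\epsilon<1$. If $s=3$, then
$$\frac{\log(1/\epsilon)}{\log(1/(c_1\chi))}\le T_\epsilon\le\left\lceil\frac{\log(100/\epsilon)}{\log(1/(18\chi))}\right\rceil.$$
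If $s>3$, then as $\epsilon\to0$ with $s$ and $\chi$ fixed,
$$T_\epsilon=\frac{\log\log(1/\epsilon)}{\log((s-1)/2)}+\mathcal O(1).$$
If $2<s<3$, then $T_\epsilon$ is infinite for $\epsilon\le c_2\chi^{2/(3-s)}$ and finite for $\epsilon\ge(72\kappa\chi)^{2/(3-s)}$. All upper bounds are attained by a deterministic, exactly fair method.

## 5 Analysis of Results

(i) **Fairness causes the slowdown.** Without it, the server can set $\theta^{t+1}=z$, and Lemma 4.2 gives $e_{t+1}\le2\chi e_t^{s-1}$. For $s=3$ and small $\kappa\chi$, fairness thus raises the number of rounds from $\mathcal O(\log\log\frac1\epsilon)$ to order $\log\frac1\epsilon$.

(ii) **No change of update rule restores both properties of DQN-Fed.** Its rate theorem assumes strong convexity, smoothness, twice continuous differentiability and accurate inverse Hessians. With exact Hessians, these assumptions admit all our instances with $s=5/2$ and $\chi=1$. By Theorem 4.5(a), when $L/\lambda\ge3$, every fair local method has a worst-case error floor of at least an absolute constant times $G/\lambda$.

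(iii) **The condition $K\le d$ is natural.** It is implied by the linear independence of gradients that Hamidi & Ye assume. If $K>d$, the vectors $\nabla f_k(\theta^\star)$ can span $\mathbb R^d$. Since they sum to zero, every point near $\theta^\star$ other than $\theta^\star$ itself then has a negative slack. A fair run can then converge to $\theta^\star$ only by landing on it exactly.

## 6 Conclusion

We determined the round complexity of reaching the global optimum without raising any client's loss, for local methods on smooth, strongly convex problems with small $\kappa\chi$. Lipschitz continuity of the Hessian is the critical smoothness. Below it there is an error floor, at it the best rate is linear, and above it the optimal order is $(s-1)/2$.

ON-Fed uses full derivative information, so it is a benchmark for rounds rather than for message size. The threshold in $\kappa\chi$ is located only up to a constant factor.

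## A Proof of Theorem 4.4

### A.1 A perturbation that moves the optimum

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. Put $b(x)=x_1\varphi(\|x\|^2)$. By the chain rule, each derivative of $b$ is bounded independently of $d$. So there is $B=B(s)\ge50$ such that $\|\nabla^2b\|\le B$ and $D^pb$ is $\nu$-Hölder with constant $B/2$.

For a center $a$, a radius $R$ and a scalar $\xi$, define
$$h_{a,R,\xi}(\theta)=-2\xi R\,b\Big(\frac{\theta-a}R\Big),\qquad\Delta(R)=\frac{\chi R^{s-1}}{2B}.$$
This function vanishes for $\|\theta-a\|\ge R$, and it equals $-2\xi(\theta_1-a_1)$ for $\|\theta-a\|\le R/2$. If $|\xi|\le\Delta(R)$, scaling gives
$$\|\nabla^2h_{a,R,\xi}\|\le\chi R^{s-2},\qquad D^ph_{a,R,\xi}\text{ is }\nu\text{-Hölder with constant }\chi/2.\tag{7}$$

The instance *generated by* a function $\Phi$ has $f_1=\Phi+\theta_1$, $f_2=\Phi-\theta_1$, and $f_k=\Phi$ for $k\ge3$. Its start $\theta^0$ is any fixed point of norm $5$. Then $F=\Phi$, and (A3) holds. If $\|\theta^\star\|\le1$, then $4\le e_0\le6$.

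### A.2 The hard distribution

Take $c_1=1/(200B)\le10^{-4}$, $R_j=\sqrt{\epsilon_j}$ and $\Delta_j=\Delta(R_j)$. Since $s\ge3$ and $\chi\le1$, (6) gives
$$R_{j+1}\le R_j/100,\qquad\Delta_j=100R_{j+1}^2\le R_{j+1}.\tag{8}$$
Draw $\xi_0,\dots,\xi_{T-1}$ independently, with $\xi_j$ uniform on $[-\Delta_j,\Delta_j]$. For $0\le j\le T$, define
$$a_j=\sum_{i<j}\xi_i\mathbf w,\qquad\Phi_j=\|\theta\|^2+\sum_{i<j}h_{a_i,R_i,\xi_i}.$$
Let $\mathcal B_j$ be the closed ball of radius $R_j$ about $a_j$. By (8), $\mathcal B_{j+1}$ lies within distance $2R_{j+1}\le R_j/50$ of $a_j$.

The second and higher derivatives of the perturbations are therefore supported on disjoint annuli. By (7), $I\preceq\nabla^2\Phi_T\preceq3I$. Any two points meet at most two annuli, so $D^p\Phi_T$ has Hölder constant at most $\chi$. On $\mathcal B_T$ we have $\nabla\Phi_T(\theta)=2(\theta-a_T)$. Hence $\Phi_T$ generates a valid instance with $\theta^\star=a_T$. Also, $\Phi_T=\Phi_j$ outside $\mathcal B_j$.

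### A.3 Skipping a scale usually fails

Fix the random seed. Consider a virtual run $\hat\theta^0=\theta^0,\hat\theta^1,\dots$ in which round $t$ is answered using the instance generated by $\Phi_t$. Both $\hat\theta^{t+1}$ and $a_t$ depend only on $\xi_0,\dots,\xi_{t-1}$.

Let $\tau$ be the least $t<T$ with
$$\|\hat\theta^{t+1}-a_t\|\le2R_{t+1},$$
and let $\tau=T$ if there is none. For $t<T$, the event $\{\tau=t\}$ also depends only on $\xi_0,\dots,\xi_{t-1}$.

For every $t\le\tau$ we have $\hat\theta^t\notin\mathcal B_t$. This is clear for $t=0$, and otherwise
$$\|\hat\theta^t-a_t\|>2R_t-\Delta_{t-1}\ge R_t.$$
The virtual answers in these rounds are thus the true ones. By induction, $\theta^t=\hat\theta^t$ for $t\le\min\{\tau+1,T\}$. Moreover, $e_t>R_t/2>\epsilon_T$ for $t\le\tau$. So success within $T$ rounds requires $\tau<T$, and the successful run must contain $\theta^{\tau+1}$.

Suppose $\tau=t<T$. Both $\theta^{t+1}$ and $\theta^\star$ are within $2R_{t+1}$ of $a_t$, so $e_{t+1}\le4R_{t+1}$. By Lemma 4.1 with $\ell=3$, success implies
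$$\Big|\hat\theta_1^{t+1}-\sum_{j<T}\xi_j\Big|\le24R_{t+1}^2+2\epsilon_T\le26R_{t+1}^2.$$
Condition on all $\xi_j$ with $j\ne t$. The display confines $\xi_t$ to an interval of length $52R_{t+1}^2$, while $\xi_t$ is uniform on an interval of length $200R_{t+1}^2$. Therefore
$$\mathbb P(\text{success})\le0.26\sum_{t<T}\mathbb P(\tau=t)\le0.26.$$
Averaging over the seed shows that some fixed instance has success probability at most $0.26$. $\square$

## B Proof of Theorem 4.5

Let $R\le1/6$ satisfy $\chi R^{s-2}\le1$; its value is chosen below. Put $\Delta=\Delta(R)\le R/100$ and $\epsilon_*=\Delta/32$. Draw $\xi$ uniformly from $[-\Delta,\Delta]$, and take the instance generated by $\Phi=\|\theta\|^2+h_{0,R,\xi}$. In case (b), use the start $\theta^0=5\mathbf w$ and replace the third loss by
$$f_3=\Phi+\tfrac{\kappa-3}2\|\theta_\perp\|^2.$$
By (7), these are valid instances, and $\theta^\star=\xi\mathbf w$.

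Fix the seed. Outside the closed ball of radius $R$ about $0$, the losses do not depend on $\xi$. Hence neither does the first iterate $y$ in this ball, nor whether it exists. An $\epsilon_*$-successful run ends in the ball, so it contains $y$. Lemma 4.1 gives
$$|y_1-\xi|\le\tfrac32|y_1-\xi|^2+\tfrac32\|y_\perp\|^2+2\epsilon_*.$$
Since $|y_1-\xi|\le2R\le1/3$, it follows that
$$|y_1-\xi|\le3\|y_\perp\|^2+\Delta/8.$$
It now suffices to choose $R$ so that success implies
$$\|y_\perp\|^2\le\Delta/24.\tag{9}$$
Success then forces $|y_1-\xi|\le\Delta/4$, which has probability at most $1/4$. Averaging over the seed gives the required instance.

**Case (a).** We may assume $\chi\le1$, since increasing $\chi$ enlarges the class. Take $R=(\chi/(48B))^{1/(3-s)}$. Then $R^2=\Delta/24$, so (9) holds, and $\epsilon_*=\frac34(\chi/(48B))^{2/(3-s)}$.

**Case (b).** Take $R=\min\{1/(48B),\ \chi^{-1/(s-2)}\}$. If the second term attains the minimum, then $\Delta=R/(2B)\ge24R^2$, and (9) holds.

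Otherwise, $\Delta/\chi$ is a constant depending only on $s$. On a successful run,
$$\tfrac\kappa6\|y_\perp\|^2\le\tfrac{\kappa-2}2\|y_\perp\|^2\le S_3(y)\le S_3(\theta^0)+\epsilon_*\le\tfrac32\cdot6^2+1=55.$$
Thus $\|y_\perp\|^2\le330/\kappa$. This gives (9) when $\kappa\chi\ge C$, for a suitable $C=C(s)$. $\square$

## C Proof of Theorem 4.6

### C.1 Part (a)

Translate so that $\theta^\star=0$, and let $g=\nabla f_k(0)\ne0$. Put $a=\gamma/(\kappa B)$, with $\gamma$ from the definition of an interior instance. For small $R>0$, define
$$\theta'=aR^2g,\qquad h(\theta)=-(\nabla F(\theta')\cdot\theta)\,\varphi(\|\theta\|^2/R^2).$$
We have $\|\nabla F(\theta')\|\le\kappa aR^2$, and $h$ is a rotated and scaled copy of $b$. So $\nabla^2h$ is $\gamma$-Lipschitz, and $h,\nabla h,\nabla^2h$ are uniformly $\mathcal O(R^3),\mathcal O(R^2),\mathcal O(R)$, respectively. For all sufficiently small $R$, the losses $f_j+h$ therefore form a valid instance. Its optimum is $\theta'$, because $\nabla h(\theta')=-\nabla F(\theta')$.

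Since $F(\theta^t)$ is nonincreasing, $e_j\ge e_t/\sqrt\kappa$ for $j\le t$. If $R\le e_t/\sqrt\kappa$, the two instances thus give the same answers at $\theta^0,\dots,\theta^t$, and hence the same $\theta^{t+1}$. Reliability on the perturbed instance implies
$$(f_k+h)(\theta^{t+1})\ge(f_k+h)(\theta').$$
By convexity, $S_k(\theta^{t+1})\ge a\|g\|^2R^2-\mathcal O(R^3)$.

On the original instance all slacks along the run are nonnegative, so
$$S_k(\theta^{t+1})\le\sum_jS_j(\theta^{t+1})\le\tfrac12K\kappa e_{t+1}^2.$$
Hence there are $c',R'>0$, independent of $t$, with $e_{t+1}\ge c'\min\{R',e_t/\sqrt\kappa\}$. Since $e_0>0$ and $e_t\to0$, both claims follow. $\square$

### C.2 Part (b)

Choose $\gamma\in(0,1)$ with $\sqrt{1-\gamma}/(1+2\gamma)>1-\eta$, and put $\mu=1+\gamma$. Run the method on the instance generated by $\frac\mu2\|\theta\|^2$. Then $e_t=\|\theta^t\|$ is nonincreasing and tends to zero.

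**Step 1: a comparison inequality.** Let $g$ be a smooth function with $\|D^3g\|\le1$, supported in a ball of fixed radius $W$ about $0$. Its first two derivatives are bounded in terms of $W$. Put $h(\theta)=\chi R^3g(\theta/R)$. Implied constants below depend only on $W,\gamma,\chi$.

For small $R$, the functions $\frac\mu2\|\theta\|^2\pm h$ have Hessians between $I$ and $(1+2\gamma)I$, and they generate valid instances. Their optima satisfy $\mu\theta^\pm=\mp\nabla h(\theta^\pm)$. Since $\nabla h=\mathcal O(R^2)$ and $\nabla^2h=\mathcal O(R)$,
$$\theta^\pm=\mp\chi R^2\nabla g(0)/\mu+\mathcal O(R^3).$$

Suppose that $h,\nabla h,\nabla^2h$ vanish at $\theta^0,\dots,\theta^t$. Then the method produces the same $\theta^{t+1}$ on both perturbed instances. Applying Lemma 4.1 to each and adding gives
$$2\chi R^2|\partial_1g(0)|/\mu-\mathcal O(R^3)\le(1+2\gamma)\big(e_{t+1}+\mathcal O(R^2)\big)^2.$$
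Consequently,
$$\frac{e_{t+1}}R\ge\frac{\sqrt{2\chi|\partial_1g(0)|}}{1+2\gamma}-\mathcal O(\sqrt R).\tag{10}$$

**Step 2: a bound for every late round.** Take $g=2b/B$. The vanishing condition holds for every $R\le e_t$. So (10) with small $R$ shows inductively that all $e_t$ are positive. Write $q_t=e_{t+1}/e_t$. Taking $R=e_t$ gives, for all large $t$,
$$q_t\ge c_0\sqrt\chi,\qquad c_0=1/(2\sqrt B).\tag{11}$$

**Step 3: a sharp bound after a fast round.** Let $v=\theta^t/e_t$. Lemma 4.1 gives $|v_1|\le\mu e_t/2\to0$. For large $t$, the vector $n=(\mathbf w-v_1v)/\sqrt{1-v_1^2}$ is a unit vector orthogonal to $v$, and $n_1\to1$. Define
$$Q(x)=\tfrac16\operatorname{Im}\big[(x\cdot v+\mathrm i\,x\cdot n)^3\big].$$
The form $D^3Q$ is the imaginary part of a product of three complex linear forms of norm one, so $\|D^3Q\|\le1$. Also, $\|D^jQ(x)\|\le\|x\|^{3-j}$ for $j\le3$, and $\nabla Q(-v)=n/2$.

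For $N\ge1$, let $\omega(x)=\varphi(\log\|x\|/N)$, with $\omega(0)=1$. It equals $1$ for $\|x\|\le\exp(N/4)$ and $0$ for $\|x\|\ge\exp(N)$. For $j=1,2,3$, the chain rule gives $\|D^j\omega(x)\|\le C'/(N\|x\|^j)$ with an absolute constant $C'$. By the product rule,
$$\|D^3(Q\omega)\|\le1+7C'/N.$$
Fix $N$ so that this is at most $1/(1-\gamma)$, and put
$$g(x)=(1-\gamma)(Q\omega)(x-v),\qquad W=\exp(N)+1.$$
Then $\|D^3g\|\le1$ and $\partial_1g(0)=(1-\gamma)n_1/2$. Moreover, $g,\nabla g,\nabla^2g$ vanish at $v$ and wherever $\|x\|\ge W$.

If $q_{t-1}\le1/W$, then $\|\theta^j\|\ge We_t$ for all $j<t$, so (10) applies with $R=e_t$. By the choice of $\gamma$, for all large $t$,
$$q_{t-1}\le1/W\quad\Longrightarrow\quad q_t\ge(1-\eta)\sqrt\chi.\tag{12}$$

**Step 4: multiplying the ratios.** Set $\chi_\eta=(c_0/W)^2$. Call $t$ exceptional if $q_t<(1-\eta)\sqrt\chi$. For a large exceptional $t$, (12) gives $q_{t-1}>1/W\ge\sqrt\chi$, so $t-1$ is not exceptional. By (11),
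$$q_{t-1}q_t\ge c_0\sqrt\chi/W\ge\chi.$$
Pair each large exceptional index with its predecessor. These pairs are disjoint, so $e_t\ge c''\big((1-\eta)\sqrt\chi\big)^t$ for some $c''>0$ independent of $t$. $\square$

## D Proof of Theorem 4.7

By Lemma 4.2, $e_t\le10$ implies $\delta\le2\chi10^{s-1}\le1/64$. Also,
$$e_t\le\|z-\theta^t\|+\delta\le e_t+2\delta.$$
So a round that takes an MGDA step has $e_t>8$, and any other round has $e_t\le10$.

**MGDA steps.** Put $x=\theta^t-\theta^\star$. The minimum-norm property gives $\nabla f_k(\theta^t)\cdot v\ge\|v\|^2$, so the step is fair by $\kappa$-smoothness. It also gives $\|v\|\le\|\nabla F(\theta^t)\|\le\kappa e_t$, so $e_{t+1}\ge e_t/2>4$.

Write $v=\nabla\tilde f(\theta^t)$, where $\tilde f$ is a convex combination of the losses. Let $g=\nabla\tilde f(\theta^\star)$ and $m=(v-g)\cdot x$. Then $\|g\|\le1\le e_t/4$. Strong convexity gives $m\ge e_t^2$, and cocoercivity gives $\|v-g\|^2\le\kappa m$. Hence $v\cdot x\ge3m/4$ and $\|v\|\le\frac54\sqrt{\kappa m}$. It follows that
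$$e_{t+1}^2\le e_t^2-\frac{3m}{4\kappa}+\frac{25m}{64\kappa}\le\Big(1-\frac1{3\kappa}\Big)e_t^2.$$
Thus the first round $t_0$ without an MGDA step satisfies $t_0=\mathcal O(\kappa\log e_0)$ and $4\le e_{t_0}\le10$.

**Offset steps.** We show by induction that every round $t\ge t_0$ that is executed takes no MGDA step and satisfies
$$S_k(\theta^t)\ge\beta e_t^2\ \text{ for all }k,\qquad18\kappa\chi e_t^{s-3}\le\beta.\tag{13}$$
At $t_0$, this follows from (2), $4\le e_{t_0}\le10$ and the choice of $\beta$.

Assume it holds in round $t$. Lemmas 4.2 and 4.3 give
$$\rho^2\le9\delta\le18\chi e_t^{s-1}\le\beta e_t^2/\kappa.\tag{14}$$
Whether the next model is $z$ or $z+ru$, we obtain
$$S_k(\theta^{t+1})\le\kappa\rho^2\le\beta e_t^2\le S_k(\theta^t),$$
so the round is fair.

If the method stops, then $e_{t+1}\le\delta\le\epsilon$. Otherwise $e_{t+1}\le\rho\le e_t/2\le5$, so the next round takes no MGDA step. Lemma 4.3 gives $S_k(\theta^{t+1})\ge\beta\rho^2\ge\beta e_{t+1}^2$. For $s\ge3$, the second inequality in (13) persists because $e_{t+1}\le10$. For $s<3$, it persists because
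$$e_{t+1}^2\ge2\delta>\epsilon\ge(72\kappa\chi)^{2/(3-s)}.$$
This completes the induction. Together with (14), it proves (a) and (b). Part (c) follows from $\delta\le2\chi e_t^{s-1}$ and the halving of $e_t$.

For (d), note that $\delta=0$ would force $z=\theta^t=\theta^\star$. Since $e_{t+1}\ge\sqrt{2\delta}$, induction shows that the method never stops and that $0<e_t\to0$. Lemma 4.2 then gives $\delta\le(1+o(1))\chi e_t^2/2$. Substituting this and $\beta=18\kappa\chi$ into
$$e_{t+1}\le8\delta+\sqrt{2\delta/(1-2\beta)}$$
proves (d). $\square$

## E Proof of Corollary 4.8

The case $s<3$ combines Theorems 4.5(a) and 4.7.

Let $s\ge3$ and $\sigma=(s-1)/2$. By Theorem 4.4, $T_\epsilon>T$ whenever $\epsilon\le\epsilon_T$.

For the upper bound, define $\bar\epsilon_0=100$ and $\bar\epsilon_{t+1}=18\chi\bar\epsilon_t^{\,\sigma}$. Since $e_0\le8$, we have $t_0=0$. By Theorem 4.7(b), every executed round satisfies $e_t^2\le\bar\epsilon_t$, and hence $2\chi e_t^{s-1}\le\bar\epsilon_{t+1}$. By Theorem 4.7(c), $T_\epsilon\le T$ whenever $\bar\epsilon_T\le\epsilon$.

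For $s=3$, the two sequences are $(c_1\chi)^t$ and $100(18\chi)^t$, which gives the stated bounds. For $s>3$, each has the form $x_{t+1}=ax_t^\sigma$ with $ax_0^{\sigma-1}<1$. Therefore
$$a^{1/(\sigma-1)}x_t=\big(a^{1/(\sigma-1)}x_0\big)^{\sigma^t}.$$
Each sequence thus first falls below $\epsilon$ at $t=\log\log(1/\epsilon)/\log\sigma+\mathcal O(1)$. $\square$
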